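# The order of the minimax regret risk of classification for overlapping populations under separate, inverse and sequential sampling schemes

Claude

*Autonomous unpublished manuscript*

Consider individuals each of which belongs to one of two populations $\Omega_1,\Omega_2$, with known prior probabilities $\pi_1,\pi_2>0$. A feature $X\in\mathcal X$ is observed, and it has distribution $P_i$ in $\Omega_i$. A rule is a function $f:\mathcal X\to[0,1]$ giving the probability of allocation to $\Omega_2$, and a set is identified with its indicator. Up to an additive constant the risk is
$$R(f)=l_1\int f\,dP_1+l_2\int(1-f)\,dP_2 ,$$
where $l_i>0$ is $\pi_i$ times the extra cost of misallocating a member of $\Omega_i$.

The rule is built from a training sample with $M_i$ observations from $\Omega_i$. Under separate sampling (SS) the $M_i$ are fixed. Under mixture sampling (MS) individuals are drawn from the mixture of the populations. Under double inverse sampling (DIS) they are drawn from the mixture until two quotas $M_i\ge k_i$ are met. All three are *sequential schemes*: at each step one decides, from the past and possibly at random, whether to stop and which population to sample next.

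In place of a parametric family we take a class $H$ of sets. We assume that the set of tuples of points on which $H$ realizes any given pattern is measurable. Let $\mathcal P(\tau)$ consist of the pairs $(P_1,P_2)$ for which $R$ attains its minimum over $H$ at a set $A^*$ with $R(A^*)\le\tau$. Thus $\tau$ bounds the overlap of the populations. The expected regret risk of a sample-based rule $\hat f$, which need not lie in $H$, is
$$\mathrm{ERR}=\mathbf E R(\hat f)-R(A^*).$$

For regular parametric densities, Dučinskas [1] showed that under DIS the regret of the plug-in rule is asymptotically $\frac12(a_1/d_1+a_2/d_2)$. Here the $a_i$ depend on the densities, and
$$d_1=\max(k_1,k_2\pi_1/\pi_2),\qquad d_2=\max(k_2,k_1\pi_2/\pi_1).\tag{1}$$
He proposed this formula as a means of choosing the training scheme and the model. It tells what an observation from each population is worth, including the surplus observations that DIS collects beyond a quota. It concerns one rule at a fixed regular pair of distributions.

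Here we answer the same question in the minimax sense and for finite samples. We find the minimax ERR over $\mathcal P(\tau)$, up to absolute constants, for every class $H$ satisfying a mild non-degeneracy condition, all sample sizes, all costs and every known $\tau\le\min(l_1,l_2)$. No sequential scheme with the same expected sample sizes improves its order. Depending on $H$, a surplus from one population may be worthless, may help logarithmically, or may help in proportion to its size. Overlap limits this gain, and a small overlap can raise the regret far above both $\tau$ and its value for separated populations.

Under MS with equal costs the answer is governed by the Vapnik–Chervonenkis (VC) dimension. For $\tau=0$ this was shown in [2, 3]. For $\tau>0$ the lower bound is in [4], and the matching upper bound was obtained only recently by Mathiasen, Qian and Zhivotovskiy [5]. Bounds for unequal costs or class sizes are given in [6, 7], and [8] shows that surplus observations are useless in certain nonparametric models. For separated populations there are theories of learning from one population [9, 10] and from positive and unlabelled data [11], and an on-line theory of the trade-off between the two kinds of error [12]. These works do not give the minimax regret of a general class as a function of both sample sizes and the overlap. As the examples at the end show, the VC dimension does not determine it.

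We use the following notation. The signs $\lesssim$ and $\asymp$ hide absolute constants only. For integers $m_1,m_2\ge1$ put $c_i=l_i/m_i$, and number the populations so that
$$c_1\le c_2 .$$
So $\Omega_1$ is the population sampled in surplus, relative to its weight.

Let $\mathcal E=\mathcal E(m_1,m_2)$ be the minimax ERR over $\mathcal P(\tau)$ under SS with $M_i=m_i$. Define $\mathcal E_{\rm seq}$ in the same way, with two changes. Every sequential scheme with $\mathbf EM_i\le m_i$ throughout the model is allowed, and the model is restricted to pairs with a Bayes rule in $H$. Clearly $\mathcal E_{\rm seq}\le\mathcal E$.

A *complex* on a finite set $V$ is a non-empty family $K$ of subsets of $V$, called faces, that is closed under taking subsets. An *extension* of a face $\sigma$ is a point $x\notin\sigma$ such that $\sigma+x:=\sigma\cup\{x\}$ is a face. The complex is *$(j,t)$-thick* if every face with fewer than $j$ points has at least $t$ extensions.

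The class $H$ *carries* $K$ if $V\subset\mathcal X$ and there are points $x_1,x_2\notin V$ such that every face $\sigma$ equals $A_\sigma\cap V$ for some $A_\sigma\in H$ with $x_1\notin A_\sigma$ and $x_2\in A_\sigma$. Put
$$t_j(n)=\max\{t:\ H\text{ carries a }(j,t)\text{-thick complex with }|V|\le n\}.$$

Let $v\le\infty$ be the supremum of $|V|$ over the sets $V$ for which $H$ carries the complex of all subsets of $V$. Then $\mathrm{VC}(H)-2\le v\le \mathrm{VC}(H)$, and $t_j(n)=0$ for $j>v$. Our non-degeneracy condition is $v\ge1$, that is, $t_1(n)\ge1$.

For $0\le\tau\le l_1$ define, with $0^0=1$,
$$\theta(j,n)=\Big(\min\Big\{1,\frac{n\tau}{jl_1}\Big\}\Big)^{m_1/n-1},\qquad S(\tau)=\min\{\tau,\sqrt{\tau vc_2}\},$$
$$\Phi(\tau)=\max_{1\le j\le m_2}\ \max_{1\le n\le m_1}\ \min\Big\{\frac{l_1t_j(n)}{n},\ \frac{l_2\,j}{m_2}\,\theta(j,n)\Big\}.\tag{2}$$
The factor $\theta$ equals one at $n_j=\min\{m_1,\lceil jl_1/\tau\rceil\}$. These terms of (2) give the simpler quantity
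$$\Phi_0(\tau)=\max_{1\le j\le m_2}\min\Big\{\frac{l_1t_j(n_j)}{n_j},\ \frac{l_2\,j}{m_2}\Big\}\le\Phi(\tau).$$

We shall use the following known result, stated after integration over its confidence parameter.

**THEOREM 1** ([5, Theorem 1]). *Let $1\le\mathrm{VC}(H)<\infty$. From $N$ independent, identically distributed labelled observations one can construct a rule whose expected error probability exceeds the minimum $L^*$ over $H$ by at most an absolute constant times $\sqrt{L^*\mathrm{VC}(H)/N}+\mathrm{VC}(H)/N$.*

Our main result is the next theorem.

**THEOREM 2.** *If $v\ge1$, $c_1\le c_2$ and $0\le\tau\le\min(l_1,l_2)$, then*
$$\mathcal E_{\rm seq}\asymp\mathcal E\asymp\Phi(\tau)+S(\tau).$$
*Moreover, $\mathcal E\lesssim\Phi_0(\tau)+S(\tau)+c_2$.*

Thus, apart from an additive term $c_2$, only $n_j$ observations from $\Omega_1$ count at depth $j$. The cap $jl_1/\tau$ is the sample size at which about $j$ of them may be misallocated by the best rule.

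**THEOREM 3.** *Let $v\ge1$, $0\le\tau\le\min(l_1,l_2)$ and $k_1,k_2\ge2$. Under DIS the minimax ERR over $\mathcal P(\tau)$ is $\asymp\Phi(\tau)+S(\tau)$, computed at $m_i=\lceil d_i\rceil$ with $d_i$ as in (1) and with the numbering $c_1\le c_2$.*

The last theorem separates the two kinds of overlap. It is sharp only up to a logarithmic factor and an additive term $c_2$.

**THEOREM 4.** *Let $v\ge1$, $c_1\le c_2$ and $0\le\tau_i\le l_i$. Replace the condition $R(A^*)\le\tau$ in the model by $l_1P_1(A^*)\le\tau_1$ and $l_2P_2(\mathcal X\setminus A^*)\le\tau_2$. Put $\tau_*=\min(\tau_1,\tau_2)$ and $L=\lceil\log_2(m_1+m_2)\rceil$. Then*
$$\Phi(\tau_1)+S(\tau_*)\lesssim\mathcal E_{\rm seq}\le\mathcal E\lesssim L^2\big(\Phi(\tau_1)+S(\tau_*)+c_2\big).$$

To this precision, the value of the surplus is limited only by the errors of $A^*$ on $\Omega_1$, and the square-root term involves only the smaller of its two errors.

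We begin with four lemmas. Lemmas 1–3 are weighted forms of the one-inclusion argument of Haussler, Littlestone and Warmuth [2], and the recursion in Lemma 1 is related to order shattering [13]. Lemma 4 is an unbalanced counterpart of Long's bound for non-separable samples [14].

Fix $0<\lambda<1$ and a finite set $U$. For a family $G$ of subsets of $U$ write $G|_V=\{B\cap V:B\in G\}$. An *edge* of $G$ is a pair $(B,B+x)$ of its members with $x\notin B$. Put
$$w(G)=\sum_{B\in G}\lambda^{|B|},\qquad e(G)=\sum_{\text{edges }(B,B+x)}\lambda^{|B|+1},$$
$$\omega(V,\sigma)=\lambda^{|U\setminus V|+|\sigma|}(1-\lambda)^{|V\setminus\sigma|}\qquad(\sigma\subset V\subset U).$$

For a complex $K$ on $V$, let $\nu_K$ be the law on $K$ proportional to $\omega(V,\cdot)$. Given the status of all other points, a point $x$ is either forbidden or present with probability $\lambda$. Hence
$$\nu_K(x\in\sigma\mid\sigma\cap W)\le\lambda\qquad\text{whenever }x\notin W.\tag{3}$$

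**LEMMA 1.** *There are families $K_V(G)\subset G|_V$, $V\subset U$, each empty or a complex and each increasing in $G$, such that*
$$w(G)=\sum_V\sum_{\sigma\in K_V(G)}\omega(V,\sigma),\qquad e(G)\le\sum_V\sum_{\sigma\in K_V(G)}|\sigma|\,\omega(V,\sigma).$$

*Proof.* Order $U$, let $x$ be its last point, and put $G_0=\{B\in G:x\notin B\}$ and $G_1=\{B\setminus\{x\}:x\in B\in G\}$. Let $G_\cup$ and $G_\cap$ be the union and intersection of these two families. Counting members and edges gives
$$w(G_0)+w(G_1)=w(G_\cup)+w(G_\cap),\qquad e(G_0)+e(G_1)\le e(G_\cup)+e(G_\cap).$$
Since $w(G)=w(G_0)+\lambda w(G_1)$ and $e(G)=e(G_0)+\lambda e(G_1)+\lambda w(G_\cap)$, we obtain
$$w(G)=(1-\lambda)w(G_0)+\lambda w(G_\cup)+\lambda w(G_\cap),$$
$$e(G)\le(1-\lambda)e(G_0)+\lambda e(G_\cup)+\lambda\{e(G_\cap)+w(G_\cap)\}.$$

Given $\sigma\subset V$, eliminate the points of $U$ from last to first. Replace the current family by $G_\cup$ if $x\notin V$, by $G_\cap$ if $x\in\sigma$, and by $G_0$ if $x\in V\setminus\sigma$. The final family is empty or equals $\{\emptyset\}$. Put $\sigma\in K_V(G)$ in the second case. The two formulas follow by induction on $|U|$.

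The three operations are monotone and $G_\cap\subset G_0$, so $K_V(G)$ increases with $G$ and is closed under subsets. If $\sigma\in K_V(G)$, retracing the steps gives $B\in G$ with $B\cap V=\sigma$. ∎

**LEMMA 2.** *If no $G|_V$ contains a $(j+1,t+1)$-thick complex, then $e(G)\le(j+\lambda t)w(G)$.*

*Proof.* By Lemma 1 it suffices to show that $|\sigma|$ has mean at most $j+\lambda t$ under $\nu_K$, for every complex $K\subset G|_V$. Such a $K$ has a face $\sigma_0$ with at most $j$ points and at most $t$ extensions. Given $\sigma\supset\sigma_0$, every further point of $\sigma$ is one of these extensions. By (3), the conditional mean of $|\sigma|$ is at most $j+\lambda t$. The faces not containing $\sigma_0$, if any, form a smaller complex, to which induction applies. ∎

A *guess* on $U$ is a system of numbers $g(x,B)\in[0,1]$, $x\notin B$. It gives the probability of allocating $x$ to $\Omega_2$ when $B$ is the set of the other points labelled $\Omega_2$. Its loss at a labelling $B\subset U$ is
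$$\ell(B)=\sum_{x\in B}\big(1-g(x,B\setminus\{x\})\big)+\lambda\sum_{x\notin B}g(x,B).$$

**LEMMA 3.** *Let $\mathcal G$ be a family of subsets of $U$ and let $b:\mathcal G\to[0,\infty)$. If $e(G)\le\sum_{B\in G}\lambda^{|B|}b(B)$ for all $G\subset\mathcal G$, then some guess has $\ell\le b$ on $\mathcal G$.*

*Proof.* Give the edge $(B,B+x)$ a supply $\lambda^{|B|+1}$ and the member $B$ a capacity $\lambda^{|B|}b(B)$. Every set of edges has total supply at most the total capacity of its end points. By the max-flow min-cut theorem, the supplies can be divided between the end points within the capacities. Let $g(x,B)$ be the fraction sent to the lower end $B$. If only one of $B,B+x$ is in $\mathcal G$, guess that one. Then $\lambda^{|B|}\ell(B)$ is the amount received by $B$. ∎

The next lemma is the main step. It shows that observations misallocated by $A$ enter the bound additively, with no logarithmic factor.

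**LEMMA 4.** *Let $j,n,k\ge1$, $0<\lambda\le1/4$ and $D=j+\lambda(t_j(n)+1)$. There is a rule $f$, based on $n-1$ observations from $\Omega_1$ and $k-1$ from $\Omega_2$, such that for all $P_1,P_2$ and all $A\in H$,*
$$\mathbf E\int f\,dP_1\le\frac{\bar b}{\lambda n},\qquad \mathbf E\int(1-f)\,dP_2\le\frac{\bar b}{k},$$
*where $\bar b=5D+9nP_1(A)+9kP_2(\mathcal X\setminus A)$.*

*Proof.* Let $U$ index a tuple of $n+k-1$ points of $\mathcal X$, with repetitions allowed. For $V\subset U$ let $H_V$ be the family of subsets of $V$ cut out by $H$. Put $\rho_V(\sigma)=\min_{B\in H_V}|\sigma\triangle B|$.

First let $|V|\le n$ and $t=t_j(n)$. We claim that $H_V$ contains no $(j+1,t+2)$-thick complex $K$. If it did, the indices occurring in $K$ would stand for distinct points, because their singletons are faces. Choose a face $\{x_1,x_2\}$ with two points. The sets $\sigma$ that avoid $x_1,x_2$ and satisfy $\sigma+x_2\in K$ would then form a $(j,t+1)$-thick complex carried by $H$. This contradicts the definition of $t$.

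By Lemmas 2 and 3, every $V\subset U$ with $|V|\le n$ therefore has a guess $g_V$ with loss at most $D$ on $H_V$.

Next we show that for any complex $K$ on such a set $V$, and $\sigma\sim\nu_K$,
$$\mathbf E|\sigma|\le5D+9\,\mathbf E\rho_V(\sigma).\tag{4}$$
Let $W$ be a uniformly distributed subset of $V$, independent of $\sigma$. Form $Q\subset V\setminus W$ by including each $x$ independently with probability $g_{W+x}(x,\sigma\cap W)$. Put
$$Z=|\sigma\cap Q|\ln2-\lambda|Q|,\qquad\Lambda=|\sigma\setminus(W\cup Q)|+\lambda|Q\setminus\sigma|.$$
Condition on $W$, $\sigma\cap W$ and $Q$, and apply (3) to the points of $Q$ in turn. The conditional mean of $2^{|\sigma\cap Q|}$ is at most $(1+\lambda)^{|Q|}$, so $\mathbf Ee^Z\le1$. Since $\ln2-\lambda\ge0.4$, we also have
$$Z\ge0.4\,|\sigma\setminus W|-\Lambda.\tag{5}$$

For each $\sigma$ choose a nearest $B_\sigma\in H_V$ and put $\Delta_\sigma=\sigma\triangle B_\sigma$. Change the law of $W$ so that, given $\sigma$, it is uniform on the subsets of $V\setminus\Delta_\sigma$. Write $\mathbf E'$ for the new expectation. The law of $\sigma$ is unchanged, and the likelihood ratio equals $2^{\rho_V(\sigma)}$ on the new support. Thus $\mathbf E'[e^Z2^{-\rho_V(\sigma)}]\le1$, and Jensen's inequality gives
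$$\mathbf E'Z\le\mathbf E\rho_V(\sigma)\,\ln2.$$

Under the new law, $\sigma$ agrees with $B_\sigma$ on $V\setminus\Delta_\sigma\supset W$. For $x\notin\Delta_\sigma\cup W$, the sets $W$ and $W+x$ are equally likely. Hence the expected contribution to $\Lambda$ of the points outside $\Delta_\sigma$ equals the expected loss of $g_W$ at $B_\sigma\cap W$, which is at most $D$. It follows that $\mathbf E'\Lambda\le D+\mathbf E\rho_V(\sigma)$. Also $\mathbf E'|\sigma\setminus W|\ge\mathbf E|\sigma|/2$. Substituting in (5) gives $0.2\,\mathbf E|\sigma|\le D+1.7\,\mathbf E\rho_V(\sigma)$, which proves (4).

Now let $\mathcal G=\{B\subset U:|U\setminus B|\le n\}$ and $G\subset\mathcal G$. If $K_V(G)$ is non-empty, then $V$ is disjoint from a member of $G$, so $|V|\le n$. Lemma 1 and (4) give
$$e(G)\le5Dw(G)+9\sum_V\sum_{\sigma\in K_V(G)}\omega(V,\sigma)\rho_V(\sigma).$$
Put $G^s=\{B\in G:\rho_U(B)\le s\}$. Then $K_V(G^s)\subset K_V(G)$, and $\rho_V\le s$ on $K_V(G^s)$. By the identity in Lemma 1, the pairs $(V,\sigma)$ in the last sum with $\rho_V(\sigma)>s$ have total weight at most $w(G)-w(G^s)$. Summation over $s=0,1,\dots$ yields
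$$e(G)\le\sum_{B\in G}\lambda^{|B|}\big(5D+9\rho_U(B)\big).$$
By Lemma 3 there is a guess, depending only on $H_U$, with $\ell(B)\le5D+9\rho_U(B)$ on $\mathcal G$.

To classify a point, add it to the training points, arrange all of them in uniformly random order, and apply this guess. Let $f$ be the average over the orders.

The true labelling $B$ lies in $\mathcal G$, and $\mathbf E\rho_U(B)\le nP_1(A)+kP_2(\mathcal X\setminus A)$. Given the tuple and $B$, the position of the new point is uniform among those bearing its label. There are $n$ such positions if it comes from $\Omega_1$, and $k$ if it comes from $\Omega_2$. Its conditional error probability is therefore at most $\ell(B)/(\lambda n)$ or $\ell(B)/k$, respectively. ∎

*Proof of Theorem 2.* Steps 1–3 give the upper bounds and Steps 4–5 the lower bound.

*Step 1: expected risk $\lesssim\Phi_0+\tau+c_2$.* Let $j$ be the least integer with $jc_2>\max(\Phi_0,\tau)$. If $j>m_2$, the rule $f=0$ has risk $l_2\le\max(\Phi_0,\tau)$.

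Otherwise put $n=n_j$ and $a=l_1/n$. Then
$$a\le\max(c_1,\tau/j)\le c_2,\qquad at_j(n)\le\Phi_0,\qquad nP_1(A^*)\le j+1.$$
Take $\lambda=a/(4c_2)$ and $J=5j+5\lambda(t_j(n)+1)+9(j+1)$, so that $c_2J\lesssim\Phi_0+\tau+c_2$. For any $n'\le n$ and $k\ge1$, Lemma 4 gives a rule based on $n'-1$ and $k-1$ observations with
$$l_1\mathbf E\int f\,dP_1\le\frac{4n}{n'}\,c_2b,\qquad\mathbf E\int(1-f)\,dP_2\le\frac bk,\qquad b=J+9kP_2(\mathcal X\setminus A^*).\tag{6}$$
So far we have used only $l_1P_1(A^*)\le\tau\le l_1$.

Choose $n'=\lceil n/2\rceil$ and $k=\lceil m_2/2\rceil$. The resulting rule $f_0$ uses less than half of each sample, and
$$\mathbf ER(f_0)\le10(c_2J+9\tau)\lesssim\Phi_0+\tau+c_2.$$

*Step 2: removal of the term $c_2$.* Put $\Psi=\max(\Phi,\tau)$. We construct a rule with expected risk $\lesssim\Psi$. By Step 1 we may assume $\Psi<c_2$, and then $\mathbf ER(f_0)\lesssim c_2$.

Let $n$ now be the least integer with $c_2\theta(1,n)>\Psi$. It exists because $\theta(1,m_1)=1$, and (2) gives $l_1t_1(n)/n\le\Phi$. If $n=1$, the rule $f=1$ has risk $l_1\le\Phi$. Otherwise put
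$$\gamma=(n-1)\tau/l_1,\qquad s=\lceil3m_1/(n-1)\rceil\le8m_1/n.$$
Since $\theta(1,n-1)\le\Psi/c_2<1$, we have $\gamma<1$.

From the observations not used by $f_0$ take $h=\lceil m_1/2\rceil$ points of $\Omega_1$, one point $x_2$ of $\Omega_2$, and $k-1$ further *checking* points of $\Omega_2$, where $k=\lceil m_2/2\rceil$. Let $\hat A$ be the union of all $A\in H$ that contain $x_2$ and fewer than $s$ of the $h$ points. Use $\hat A$ if it contains every checking point, and use $f_0$ otherwise.

We bound $P_1(\hat A)$ by subsampling, as in [15]. Put $r=\min\{n-1,\lfloor h/(2s)\rfloor\}$, so that $n/32\le r+1\le n$. Call one of $r+1$ points *isolated* if some $A\in H$ contains it and $x_2$ but none of the other $r$ points. At most $t_1(n)+2$ points are isolated. Indeed, among three or more isolated points, one serves as $x_1$, the set isolating a second gives the empty face, and the rest give singletons.

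Let $X\sim P_1$ be a new point. If $X\in\hat A$, then with probability at least $1-rs/h\ge1/2$ it is isolated among itself and $r$ of the $h$ points chosen at random. By exchangeability,
$$l_1\mathbf EP_1(\hat A)\le2l_1\frac{t_1(n)+2}{r+1}\le192\,\Phi.$$

The probability that $A^*$ contains at least $s$ of the $h$ points is at most
$$\Big(\frac{em_1\tau}{sl_1}\Big)^s\le\gamma^s\le\theta(1,n-1)\le\Psi/c_2.$$
The probability that $x_2\notin A^*$ is at most $\tau/l_2\le\Psi/c_2$. Outside these two events $\hat A\supset A^*$, so that $q=P_2(\mathcal X\setminus\hat A)\le\tau/l_2$. The check therefore fails with probability at most $3\Psi/c_2$. Since $q(1-q)^{k-1}\le1/k$, we also have
$$l_2\mathbf E\,q(1-q)^{k-1}\le\tau+4\Psi.$$
The rule $f_0$ is independent of the check. The total expected risk is thus at most
$$192\,\Phi+\tau+4\Psi+(3\Psi/c_2)\,\mathbf ER(f_0)\lesssim\Psi.$$

*Step 3: large overlap.* Put $l=l_1+l_2$ and $N=\lfloor l/(4c_2)\rfloor$. If $N<2$, every rule has risk at most $8c_2$. So let $N\ge2$, which gives $l/N\le8c_2$.

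Draw $N$ independent labels with probabilities $l_i/l$, and attach to each a fresh observation from its population. The number needed from $\Omega_i$ has mean and variance at most $m_i/4$. It exceeds $m_i/2$ with probability at most $4/m_i$. In that event use the better constant rule, at an expected cost of at most $8c_2$.

At this cost, half of each sample supplies $N$ independent observations from a mixture under which the error probability is $R/l$. For $v<\infty$, Theorem 1 and $\mathrm{VC}(H)\le3v$ now give
$$\mathcal E\lesssim\sqrt{\tau vc_2}+vc_2.$$
If $\tau>vc_2$, this is $\lesssim S(\tau)$. If $\tau\le vc_2$, then $S(\tau)=\tau$ and Steps 1 and 2 apply. Both upper bounds follow.

*Step 4: $\mathcal E_{\rm seq}\gtrsim\Phi$.* We use two standard facts about a sequential scheme run under pairs $(P_1,P_2)$ and $(P_1',P_2')$, where $\mathbf EM_i\le m_i$ under the first. The total variation distance between the two laws of the record is at most $\sum m_i\mathrm{TV}(P_i,P_i')$, by coupling the draws until they first differ. Their Kullback–Leibler divergence is at most $\sum m_i\mathrm{KL}(P_i\|P_i')$, by Wald's identity.

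We also need an observation about (2). Suppose that $1\le j\le\min(v,m_2)$ and $jc_2\le\tau\le l_1$. Put $j'=\lceil j/2\rceil$ and $n'=\lceil l_1/c_2\rceil$. Then $j\le n'\le m_1$, $c_2/2\le l_1/n'\le c_2$ and $\theta(j',n')=1$. The complex of all subsets of $j$ points shows that $t_{j'}(n')\ge j/2$. Hence
$$\text{the term }(j',n')\text{ of (2) is at least }jc_2/4.\tag{7}$$

Fix a positive term $(j,n)$ of (2), and write $a=l_1/n$, $t=t_j(n)$ and $\theta=\theta(j,n)$. By (7) we may assume $\min(a,\tau/j)\le c_2$, losing a factor 4. If $n>m_1/2$ we may replace $n$ by $m_1$, losing a factor 2. Two cases remain. If $n=m_1$, put $\gamma=0$. If $n\le m_1/2$, put $\gamma=\min\{1,\tau/(ja)\}$, so that $\theta=\gamma^{m_1/n-1}$.

Take a $(j,t)$-thick complex $K$ carried by $H$ with $|V|\le n$, and delete its faces with more than $j$ points. For $\sigma\in K$ define two distributions:

- $P_1^\sigma$ has mass $1/(8n)$ at each point of $V\setminus\sigma$, mass $\gamma/(8n)$ at each point of $\sigma$, and the rest at $x_1$.
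- $P_2^\sigma$ has mass $1/(4m_2)$ at each point of $\sigma$, and the rest at $x_2$.

Since $\gamma a\le c_2$, the set $A_\sigma$ is a Bayes rule. Its risk is at most $j\gamma a/8\le\tau$, and it makes no error on $\Omega_2$. Departing from it costs $a/8$ at a point of $V\setminus\sigma$, and at least $c_2/8$ at a point of $\sigma$.

Consider an edge $(\sigma,\sigma+x)$. Let $p_0$ be the probability under $\sigma$ that $x$ is allocated to $\Omega_2$, and $p_1$ the probability under $\sigma+x$ that it is allocated to $\Omega_1$. We claim that
$$p_0\ge1/2\quad\text{or}\quad p_1\ge\theta/8.\tag{8}$$
If $n=m_1$, the total variation distance is at most $3/8$, so $p_0+p_1\ge5/8$ and (8) follows.

If $n\le m_1/2$, direct calculation gives
$$\mathrm{KL}(P_1^\sigma\|P_1^{\sigma+x})\le\frac{\ln(1/\gamma)}{8n},\qquad \mathrm{KL}(P_2^\sigma\|P_2^{\sigma+x})\le\frac1{3m_2}.$$
The divergence $\kappa$ of the records is therefore at most $\frac14\ln(1/\theta)+\frac13$. When $p_0<1/2$, data processing gives $\kappa\ge\frac12\ln(1/p_1)-\ln2$. Then $p_1\ge e^{-2\kappa}/4\ge\theta/8$, which proves (8).

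Put on $K$ the prior $\nu(\sigma)\propto\mu^{|\sigma|}$ with $\mu=4a/(c_2\theta)$. By (8), the average regret is at least
$$\sum_{\text{edges}}\Big(\nu(\sigma)\frac a8\,p_0+\nu(\sigma+x)\frac{c_2}8\,p_1\Big)\ge\frac{c_2\theta}{64}\sum_{\text{edges}}\nu(\sigma+x)=\frac{c_2\theta}{64}\,\mathbf E_\nu|\sigma|.$$
Thickness and Markov's inequality give
$$\mathbf E_\nu|\sigma|=\mu\sum_{\text{edges}}\nu(\sigma)\ge\mu t\,\nu(|\sigma|<j)\ge\mu t\,(1-\mathbf E_\nu|\sigma|/j).$$
Hence $\mathbf E_\nu|\sigma|\ge\min(j,\mu t)/2$, and the regret is at least $\min(jc_2\theta,at)/128$.

*Step 5: $\mathcal E_{\rm seq}\gtrsim S$.* This is the usual hypercube argument [4]. Let $\tau>0$ and $v<\infty$; for $v=\infty$ use arbitrarily large finite values. Let $H$ carry all subsets of $V$, where $|V|=v$. Put
$$\tau'=\tau/2,\qquad u=\tau'/(vl_2),\qquad\varepsilon=\tfrac15\min\{1,\sqrt{vc_2/\tau'}\}.$$
Let $P_1$ have mass $\tau'/(vl_1)$ at each point of $V$. Let $P_2^\sigma$ have mass $(1+\varepsilon)u$ at each point of $\sigma$ and $(1-\varepsilon)u$ at each point of $V\setminus\sigma$. Place the remaining masses at $x_1$ and $x_2$, respectively.

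Then $A_\sigma$ is a Bayes rule with risk at most $\tau'$, and each wrongly allocated point of $V$ costs $\varepsilon\tau'/v$. Bounding KL by $\chi^2$, the divergence of the records along an edge is at most $9m_2\varepsilon^2u\le9/25$. By Pinsker's inequality, $p_0+p_1\ge1/2$. Under the uniform prior the regret is at least $\varepsilon\tau'/4\gtrsim S(\tau)$. ∎

*Proof of Theorem 3.* We first show that
$$\mathcal E(m_1',m_2')\lesssim\rho\,\mathcal E(m_1,m_2)\qquad\text{if }\rho\ge1\text{ and }m_i'\ge m_i/\rho.\tag{9}$$
By discarding observations we may assume $m_i'\le m_i$. Put $c_i'=l_i/m_i'$. If $c_1'>l_2$, the rule $f=0$ has risk $l_2<\rho c_1\le\rho\Phi$, by the term $(1,m_1)$ of (2).

Otherwise reduce $m_2'$ to $\min\{m_2',\lfloor l_2/c_1'\rfloor\}$. Then $c_1'\le c_2'\le2\rho c_2$, and Theorem 2 applies to both pairs of sizes. Given $n\le m_1'$, put $n^*=\min\{m_1,\lceil\rho n\rceil\}$. We have $n\le n^*\le2\rho n$, and either $n^*=m_1$ or $m_1/n^*\le m_1'/n$. So $\theta(j,n)$ computed for $m_1'$ is at most $\theta(j,n^*)$ computed for $m_1$. Thus $\Phi$ and $S$ increase by a factor of at most $2\rho$, which proves (9).

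Under DIS, $M_1=\max(k_1,Z)$, where $Z$ is the number of draws from $\Omega_1$ before the $k_2$-th draw from $\Omega_2$. The negative binomial law gives
$$\mathbf EZ=\frac{k_2\pi_1}{\pi_2},\qquad\mathbf E\frac1{Z+1}=\frac{\pi_2(1-\pi_2^{k_2-1})}{(k_2-1)\pi_1}.$$
As $M_1\ge(Z+1)/2$, we get $\mathbf EM_1\le2d_1$ and $\mathbf E(1/M_1)\le4/d_1$. The corresponding bounds hold for $M_2$.

Given the labels, the features form two independent samples. By (9), the minimax ERR is
$$\lesssim\mathbf E(1+m_1/M_1+m_2/M_2)\,\mathcal E(m_1,m_2)\lesssim\mathcal E(m_1,m_2).$$
It is also at least $\mathcal E_{\rm seq}(2m_1,2m_2)$, which is $\gtrsim\mathcal E(m_1,m_2)$ by Theorem 2 and (9). ∎

For Theorem 4 we need a one-sided aggregation bound. It uses the product weights of [16] with a nonlinear prediction.

**LEMMA 5.** *Given rules $f_1,\dots,f_I$, a number $0<\eta\le1/2$, and $N$ independent observations from the mixture of Step 3, one can construct $\hat f$ with*
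$$\mathbf ER(\hat f)\le\min_i\Big\{R(f_i)+2\eta\,l_1\!\int f_i\,dP_1\Big\}+\frac{2l\ln I}{\eta N}.$$

*Proof.* Code $\Omega_2$ by $y=1$ and $\Omega_1$ by $y=-1$, so that $R(f)=l_2-l\,\mathbf E[yf(X)]$. Start with weights $1/I$, and multiply the weight of $f_i$ by $1+\eta y_sf_i(X_s)$ after observation $s$. Let $F_s$ be the weighted mean of the $f_i$ just before that observation, and put
$$g_s=\frac{\ln(1+\eta F_s)}{\ln(1+\eta)}\in[0,1].$$
Since $\ln(1-u)\le-\ln(1+u)$, the logarithm of the total weight increases at step $s$ by at most $y_sg_s(X_s)\ln(1+\eta)$. By concavity, $\ln(1\pm\eta f_i)\ge f_i\ln(1\pm\eta)$. Comparing the final total weight with the final weight of $f_i$ gives
$$\sum_sy_sg_s(X_s)\ge\sum_sy_sf_i(X_s)+\frac{\ln(1-\eta^2)}{\ln(1+\eta)}\sum_{s:\,y_s=-1}f_i(X_s)-\frac{\ln I}{\ln(1+\eta)}.$$
Take expectations, use $\ln(1+\eta)\ge3\eta/4$ and $-\ln(1-\eta^2)\le4\eta^2/3$, and let $\hat f$ be the average of the $g_s$. ∎

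*Proof of Theorem 4.* The lower bound follows from Step 4 with $\tau=\tau_1$ and Step 5 with $\tau=\tau_*$. Indeed, Step 4 needs only $\tau\le l_1$, and its Bayes rules make no error on $\Omega_2$.

For the upper bound we prove
$$\mathcal E\lesssim Lvc_2+\sqrt{L\tau_*vc_2},\tag{10}$$
$$\mathcal E\lesssim L^2(\Phi(\tau_1)+\tau_1+c_2).\tag{11}$$
These suffice, together with the trivial bound $\mathcal E\le l_2$. By (7), $\min(\tau_1,vc_2,l_2)\lesssim\Phi(\tau_1)+c_2$. Use (11), (10) or the trivial bound according as $\tau_1$, $vc_2$ or $l_2$ is smallest, and note that $\sqrt{\tau_*vc_2}\le S(\tau_*)+vc_2$.

For (10), let $v<\infty$ and split the mixture sample of Step 3 into two nearly equal parts. As in [17], apply the rule of Theorem 1 to every labelling of the first part by a member of $H$. By Sauer's lemma this gives a list with $\ln I\lesssim vL$. By Theorem 1 with $L^*=0$, the member obtained from the labels of $A^*$ disagrees with $A^*$ with expected probability $\lesssim v/N$.

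Lemma 5 on the second part now gives $\mathrm{ERR}\lesssim\eta\tau_1+Lvc_2/\eta$. Exchanging the populations in this argument gives the same bound with $\tau_2$. Optimizing $\eta\in(0,1/2]$ proves (10).

For (11), use Step 1 with $\tau=\tau_1$; its case $j>m_2$ is again trivial. In (6) take $k=\lceil2J\rceil$ and $n'=\lceil n/(2L)\rceil$. From the halves of the samples not reserved for the mixture, form $L$ disjoint blocks. Each block has $n'-1$ points of $\Omega_1$ and $h=\lfloor m_2/(2L)\rfloor$ points of $\Omega_2$. List all rules
$$1-\prod_{i=1}^L(1-f_i),$$
where $f_i$ is either zero or the rule (6) computed from block $i$, using some $k-1$ of its points of $\Omega_2$. This list has $\ln I\lesssim kL^2$.

We find a good member by filtering, as in boosting [18]. Having chosen $f_1,\dots,f_i$, put
$$\varphi_i=1_{A^*}\prod_{s\le i}(1-f_s),\qquad q_i=\int\varphi_i\,dP_2.$$
Accept each point $x$ of $\Omega_2$ in block $i+1$ with probability $\varphi_i(x)$. If at least $k-1$ points are accepted, use the first $k-1$ to form $f_{i+1}$. Otherwise take $f_{i+1}=0$.

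The accepted points are independent, with a common law supported on $A^*$. So (6) applies to that law with $b=J\le k/2$, and
$$\mathbf E(q_{i+1}\mid f_1,\dots,f_i)\le\frac{q_i}2+q_i\,\mathbf P\{\mathrm{Bin}(h,q_i)<k-1\}\le\frac{q_i}2+\frac k{h+1}.$$
The last step uses $q\,\mathbf P\{\mathrm{Bin}(h,q)=r\}=\frac{r+1}{h+1}\,\mathbf P\{\mathrm{Bin}(h+1,q)=r+1\}$. Hence $\mathbf Eq_L\le(1+4kL)/m_2$.

By (6), the resulting member $f$ has $l_1\mathbf E\int f\,dP_1\le8L^2c_2J$. Also $R(f)-R(A^*)\le l_1\int f\,dP_1+l_2q_L$. Lemma 5 with $\eta=1/2$, applied to the mixture sample, gives $\mathrm{ERR}\lesssim L^2c_2J$. This is (11). ∎

Theorem 2 can be used to decide whether a training scheme should collect surplus observations. We give four examples. In the last three, $l_1=l_2=1$.

*Half-spaces in $\mathbf R^p$, $p\ge4$.* Bayes rules within an exponential family have this form in the sufficient statistic. On the moment curve, a half-space can separate any set of at most $p/2$ points from finitely many others. Hence $t_j(n)\ge n-j+1$ for $j\le\min(n,p/2-1)$. Since $v\asymp p$,
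$$\mathcal E\asymp\min(l_1,l_2,pc_2)+\min(\tau,\sqrt{\tau pc_2}).$$
The surplus does not change the order.

*All subsets of a set of $v+2$ points.* Let $m_1\ge m_2\ge4v$ and $1/(vm_2)\le\tau\le1$. Here $t_j(n)\le v$, and $t_j(n)=v-j+1$ for $j\le v\le n$. Balancing the two terms of $\Phi_0$ gives
$$\mathcal E\asymp\frac v{m_1}+\sqrt{\frac{\tau v}{m_2}}.$$
For $\tau=1/(vm_2)$ the regret is at least of order $v\tau$, however large $m_1$ is. For $\tau=0$ it tends to zero as $m_1\to\infty$.

*Conjunctions.* Let $H$ consist of the subsets of $\{0,1\}^p$ on which prescribed coordinates equal one. Let $p\ge16$ and $m_1\ge m_2\ge2p$, and suppose that $r=\min\{m_1/m_2,\ p/(\tau m_2)\}$ lies in $[1,2^{p/8}]$. Then
$$\mathcal E\asymp\frac p{m_2\ln(2r)}.$$
So the surplus helps logarithmically, up to a ceiling set by the overlap.

For the upper bound, a $(j,t)$-thick complex has at least $(t/j)^j$ faces, so $t_j(n)\le j2^{p/j}$. For $j\le p$ the $j$-th term of $\Phi_0$ is therefore at most $\min(j,2^{p/j}p/r)/m_2$, and the other terms vanish. These terms, $\tau$ and $c_2$ are all of at most the stated order.

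For the lower bound, put $b=2\lceil\log_2(2r)\rceil$ and $j=\lfloor p/(2b)\rfloor$, and take $2j$ disjoint blocks of $b$ coordinates. For each block choose $\min\{2^{b/2},\lfloor n_j/(2j)\rfloor\}$ points that have exactly $b/2$ zeros, all in that block. The sets with at most one point from each block form a complex carried by $H$, with $x_1=(0,\dots,0)$ and $x_2=(1,\dots,1)$. This complex gives $t_j(n_j)/n_j\ge j/m_2$.

*Half-lines $(x,\infty)$.* Here $v=1$ and $t_1(n)=1$. For $\tau=0$ the regret is of order $1/m_1$. Now let $\tau=1/m_1$ and $r=m_1/m_2\ge16$. With $s=m_1/n$, the terms of (2) equal $\min(s,rs^{1-s})/m_1$. Hence
$$\mathcal E\asymp\frac{\ln r}{m_1\ln\ln r}.$$
Since $\Phi_0+S\asymp1/m_1$ here, the factor $\theta$ in (2) is needed.

The rules constructed above use the bounds on the overlap, and no claim is made about their computational cost. The exact constants in Theorems 2 and 3 and the right logarithmic factor in Theorem 4 are not determined here.

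**REFERENCES**

[1] K. Dučinskas, An asymptotic expansion of the expected regret risk of classification under double inverse sampling scheme.

[2] D. Haussler, N. Littlestone, M. K. Warmuth, Predicting {0,1}-functions on randomly drawn points, *Inform. Comput.*, 115 (1994).

[3] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, A general lower bound on the number of examples needed for learning, *Inform. Comput.*, 82 (1989).

[4] L. Devroye, G. Lugosi, Lower bounds in pattern recognition and learning, *Pattern Recognition*, 28 (1995).

[5] M. E. Mathiasen, J. Qian, N. Zhivotovskiy, An optimal agnostic PAC algorithm, arXiv:2608.06363 (2026).

[6] P. Kamalaruban, R. C. Williamson, Minimax lower bounds for cost sensitive classification, arXiv:1805.07723 (2018).

[7] A. Aghbalou, F. Portier, A. Sabourin, Sharp error bounds for imbalanced classification: how many examples in the minority class?, arXiv:2310.14826 (2023).

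[8] N. S. Chatterji, S. Haque, T. Hashimoto, Undersampling is a minimax optimal robustness intervention in nonparametric classification, arXiv:2205.13094 (2022).

[9] B. K. Natarajan, On learning Boolean functions, *Proc. STOC* (1987).

[10] S. Ben-David, F. Mansouri, A. Mehrotra, M. Zampetakis, Surprises in proper positive-only learning, arXiv:2606.28309 (2026).

[11] F. Mansouri, S. Ben-David, Learning from positive and unlabeled examples: finite size sample bounds, arXiv:2507.07354 (2025).

[12] D. P. Helmbold, N. Littlestone, P. M. Long, Apple tasting, *Inform. Comput.*, 161 (2000).

[13] R. P. Anstee, L. Rónyai, A. Sali, Shattering news, *Graphs Combin.*, 18 (2002).

[14] P. M. Long, The complexity of learning according to two models of a drifting environment, *Machine Learning*, 37 (1999).

[15] K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.*, 4 (1989).

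[16] N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, *Machine Learning*, 66 (2007).

[17] M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan, Realizable learning is all you need, *Proc. COLT* (2022).

[18] R. E. Schapire, The strength of weak learnability, *Machine Learning*, 5 (1990).

**Summary.** For two populations, the minimax expected regret risk is found up to absolute constants for every non-degenerate class of rules, all training sample sizes and costs, and a known bound $\tau\le\min(l_1,l_2)$ on the risk of the best rule in the class. Sequential schemes with the same expected sample sizes do not improve its order. The same formula holds under double inverse sampling with both quotas at least two.
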